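# From Distance to Kernel with the Optimal Number of Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

The D2KE method of Wu et al. builds a positive definite kernel from distances to random objects, which we call landmarks. On a metric space of effective dimension $p$, their guarantees for kernel approximation and for learning to accuracy $\epsilon$ use about $p/\epsilon^2$ landmarks. We show that selecting and reweighting landmarks lowers the exponent for every $p$ and every landmark distribution, and we determine by how much. The optimal worst-case uniform kernel error with $R$ landmarks is
$$\Theta\big(R^{-1/2-1/p}(\log R)^{1+1/p}\big).$$
The upper bound assumes nothing about the dimension of the landmark space. The logarithm disappears when that space has dimension at most $p$, and is needed in full for any larger dimension. For learning with a Lipschitz loss, a predictor with $O(\epsilon^{-2p/(p+2)})$ landmarks attains the D2KE risk guarantee, and this order is optimal.

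## 1 Introduction

Strings, time series and sets often come with a natural distance but no natural coordinates. D2KE [1] represents such an input by its distances to $R$ landmarks and fits a linear model. Each distance may require solving an alignment or matching problem, so $R$ governs the cost of every prediction. Proposition 2 of [1] shows that $R=O(p\,\epsilon^{-2}\log(1/\epsilon))$ independent landmarks approximate the kernel uniformly within $\epsilon$. The main guarantee, Claim 1, concludes that, up to logarithms, $p/\epsilon^2$ landmarks and $C^4/\epsilon^2$ samples suffice to compete with the ball of radius $C$ in the reproducing kernel Hilbert space (RKHS).

Independent sampling [2, 3] cannot improve the kernel error $R^{-1/2}$, by the central limit theorem. One line of work therefore uses quadrature [4, 5, 6], exploiting regularity in the feature parameter. The closest result on metric spaces is due to Mhaskar and Mao [7]. For Lipschitz dependence on a parameter from a $q$-dimensional space, it gives error $O(R^{-1/2-1/q}\sqrt{\log R})$. This gain vanishes as $q$ grows, and D2KE places no bound on $q$.

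A second line of work adapts features to the data, through leverage scores [8] or by compressing a random pool [9]. These methods control error on average over the data. Combining Bach's theorem [8] with an eigenvalue bound of the type in [10] already yields the learning exponent $2p/(p+2)$. That route loses a logarithm, needs a sampling density determined by the input law, and does not control the kernel uniformly.

In this paper we determine the optimal number of landmarks for both guarantees of [1], including logarithmic factors. The central result is the uniform kernel rate (Theorems 1 and 2). It is attained with positive weights and without data, using only the dimension of the inputs. The same construction gives an improved form of Claim 1 with an optimal number of landmarks (Theorem 3).

## 2 Problem Setup

Let $\mathcal X$ be the input space, $\Omega$ the landmark space, and $\gamma>0$.

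**Assumption 1 (Metric and Effective Dimension).** The function $d$ is a jointly measurable metric on $\mathcal X\cup\Omega$. For some $p>0$ and $c_0\ge1$, the covering numbers satisfy $N(r;\mathcal X,d)\le c_0r^{-p}$ for $0<r<1$.

### 2.1 Kernels and Function Spaces

The feature $\phi_\omega(x)=e^{-\gamma d(x,\omega)}$ lies in $(0,1]$ and is $\gamma$-Lipschitz in each argument. For a probability measure $P$ on $\Omega$ and $g\in L_2(P)$, put
$$k_P(x,x')=\int\phi_\omega(x)\phi_\omega(x')\,dP(\omega),\qquad f_{P,g}(x)=\int g(\omega)\phi_\omega(x)\,dP(\omega).$$
The RKHS $\mathcal H_P$ of $k_P$ consists of the functions $f_{P,g}$, with norm $\|f\|_P=\min\{\|g\|_{L_2(P)}:f=f_{P,g}\}$ [8]. If $Q$ has atoms $\omega_1,\dots,\omega_R$ with weights $w_s$, then $k_Q$ is the inner product of the embedding $(\sqrt{w_s}\,\phi_{\omega_s}(x))_{s\le R}$.

### 2.2 Risk and Rates

We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$. The loss $\ell(\cdot,y)$ is $M$-Lipschitz, with $\mathbb E|\ell(0,y)|<\infty$. Write $L$ and $\hat L$ for the population and empirical risks, and $f_C$ and $\hat f_n$ for their minimizers over $\{\|f\|_P\le C\}$. For finitely supported $Q$, let
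$$\hat f_Q\in\operatorname*{argmin}_{f\in\mathcal H_Q}\ \hat L(f)+\tfrac\mu2\|f\|_Q^2 .$$
The estimator of [1] is $\hat f_{P_m}$, where $P_m$ is the empirical measure of $m$ independent landmarks drawn from $P$.

The letter $K$ denotes absolute constants. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $p,c_0,\gamma$, and on $q$ where it appears. Set $\Gamma=2\max(1,\gamma)$, $\kappa=256/(1-2^{-p})$, $\Lambda_R=1+p^{-1}\log_2R$, and
$$\Delta(R)=\Gamma^2\sqrt{\frac{p+1}R}\Big(\frac{\kappa c_0^2\Lambda_R}{R}\Big)^{1/p}\Lambda_R,\qquad \tau(R)=\Gamma\sqrt{\frac{p+1}R}\Big(\frac{\kappa c_0}{R}\Big)^{1/p}.$$
Thus $\Delta(R)\asymp R^{-1/2-1/p}(\log R)^{1+1/p}$ and $\tau(R)\asymp R^{-1/2-1/p}$.

## 3 From Random Landmarks to Weighted Landmarks

We start from a large pool and repeatedly delete a fixed fraction of it, reweighting the remainder so that a list of integrals barely changes.

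For $i\ge1$, fix a $2^{-i}$-cover $\mathcal E_i\subseteq\mathcal X$ with at most $c_02^{pi}$ points. For $i\ge2$, give each $u\in\mathcal E_i$ a parent $u^-\in\mathcal E_{i-1}$ within distance $2^{1-i}$. Define families of functions of $\omega$ by
$$\mathcal D_1=\{\phi_\omega(u):u\in\mathcal E_1\},\qquad \mathcal D_i=\{\phi_\omega(u)-\phi_\omega(u^-):u\in\mathcal E_i\}.$$
Then
$$|\mathcal D_i|\le c_02^{pi},\qquad |a|\le\Gamma2^{-i}\quad(a\in\mathcal D_i).\tag{1}$$

> **Algorithm 1: Landmark thinning.**
> Input: a finitely supported probability measure $Q$, a function $g$, and $R\ge128$. While $Q$ has $m>R$ atoms $\omega_s$, with weights $w_s$:
>
> 1. Let $I=\{s:w_s\le2/m\}$. For a function $h$, let $v_h=(w_sh(\omega_s))_{s\in I}$.
> 2. Define real numbers $\lambda_1,\lambda_2$ by $2^{p\lambda_1}=m/(\kappa c_0)$ and $2^{p\lambda_2}=m/(\kappa c_0^2\Lambda_m)$. Let $T(z)=4\sqrt{(2p+1)z_+}$. Use these tests $h$ and thresholds $t_h$:
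>    - $1$ and $g^2$, with threshold $0$;
>    - $ga$ for $a\in\mathcal D_i$, with threshold $T(i-\lambda_1)$;
>    - $aa'$ for $a\in\mathcal D_i$, $a'\in\mathcal D_j$, with threshold $T(i+j-\lambda_2)$.
> 3. Choose $\chi\in[-1,1]^I$ with at least $m/8$ entries equal to $-1$ and $|\langle\chi,v_h\rangle|\le t_h\|v_h\|_2$ for every test.
> 4. Replace $w_s$ by $w_s(1+\chi_s)$ for $s\in I$, and delete atoms of weight zero.
>
> Output: the final $Q$ and $f_{Q,g}$.

By Lipschitz continuity, one may stop at the first level with $2^{-i}\le R^{-1/2-1/p}$ without changing the rates. The covers can still be exponentially large in $p$. Our results concern the number of landmarks, and we do not optimize this offline cost.

**Relationship to Discrepancy Methods.** Reweighting by partial colorings along a chain of covers follows Matoušek [11] and Siegel [12]. Step 3 rests on the lemma of Lovett and Meka [13]. Chaining directly on $\mathcal X\times\mathcal X$, which has dimension $2p$, would give only the kernel error $R^{-1/2-1/(2p)}$.

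**Relationship to Hyperbolic Crosses.** We chain the two arguments separately. The size of $aa'$ and the number of such products are then both controlled by $i+j$, as in hyperbolic cross approximation [14]. The second argument consequently costs only logarithmic factors.

## 4 Analysis

We bound the error of thinning, show that it is optimal, and then combine it with the statistical error. Assumption 1 is in force throughout. Proofs are in the appendix.

**Landmark Approximation Error.** One measure approximates both the kernel and any prescribed function.

**Theorem 1.** *Let $P$ be any probability measure on $\Omega$, let $f\in\mathcal H_P$, and let $R\ge128$. There are a probability measure $Q$ with at most $R$ atoms and a function $\tilde f\in\mathcal H_Q$ such that*
$$\|k_Q-k_P\|_\infty\le K\Delta(R),\qquad \|\tilde f-f\|_\infty\le K\tau(R)\|f\|_P,\qquad\|\tilde f\|_Q\le\|f\|_P .$$
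*For finitely supported $P$, Algorithm 1 produces them from the minimum-norm $g$ representing $f$.*

With $f=0$ the construction uses no data. Uniform kernel error $\epsilon$ is then reached with
$$R\asymp\epsilon^{-\frac{2p}{p+2}}\big(\log\tfrac1\epsilon\big)^{\frac{2p+2}{p+2}}.\tag{2}$$
The proof uses only that the features are bounded and Lipschitz in $x$, so it applies to all such random feature maps.

The representative-set method takes $\Omega=\mathcal X$. In that case no logarithm is needed.

**Proposition 1.** *If also $N(r;\Omega,d)\le c_0r^{-p}$ for $0<r<1$, then for every $P$ some probability measure $Q$ with at most $R$ atoms has $\|k_Q-k_P\|_\infty\lesssim R^{-1/2-1/p}$.*

**Lower Bounds.** These rates cannot be improved, even with signed and unbounded weights.

**Theorem 2.** *Fix $p,\gamma>0$. There is a compact metric space $\mathcal X$ with $N(r;\mathcal X,d)\le2r^{-p}$ for $0<r<1$, carrying a probability measure $\rho$, with the following property. For every sufficiently large $R$, each statement below holds for some finite $\Omega$ with $|\Omega|\ge2R$, some extension of the metric to $\mathcal X\cup\Omega$, and the uniform measure $P$. Here $w\in\mathbb R^\Omega$ is any vector with at most $R$ nonzero entries, and $k_w=\sum_\omega w_\omega\phi_\omega\otimes\phi_\omega$.*

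1. *For any fixed $q>p$, we can have $N(r;\Omega,d)\le2r^{-q}$ and*
$$\|k_P-k_w\|_\infty\gtrsim R^{-1/2-1/p}(\log R)^{1+1/p}.$$
2. *We can have $N(r;\Omega,d)\le2r^{-p}$ while both $\|f_{P,1}-\sum_\omega w_\omega\phi_\omega\|_{L_1(\rho)}$ and $\|k_P-k_w\|_\infty$ are $\gtrsim R^{-1/2-1/p}$.*
3. *For each $v\in\Omega$ there are a probability measure $\rho_v$ on $\mathcal X$ and a function $f_v$ with $\|f_v\|_P\le1$, whose $L_1(\rho_v)$-distance from $\operatorname{span}\{\phi_\omega:\omega\ne v\}$ is $\gtrsim R^{-1/2-1/p}(R/\log R)^{1/(p+2)}$.*

Part 1 uses the Riesz products of Halász [15] and Temlyakov [16]. The latter used them for entropy numbers of bivariate classes of mixed smoothness. Here the hard function must be an average of squares $\phi_\omega\otimes\phi_\omega$ of distance features, and it must stay far from the span of any $R$ of its own terms.

**Estimation Error and Total Risk.** We now state the improved form of Claim 1 of [1], under the same approximation hypothesis.

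**Theorem 3.** *Let $\epsilon>0$ and $\delta\in(0,1)$, and suppose the target $f^*$ satisfies $L(f_C)-L(f^*)\le\epsilon/2$. Take $\mu=\epsilon/(12C^2)$ and*
$$n,\ m\ \ge\ K(MC/\epsilon)^2\log(8/\delta).$$

**(a) Thinning after training.** *Suppose*
$$R\ \ge\ \max\Big\{128,\ (\kappa c_0)^{\frac2{p+2}}\Big(\frac{K\sqrt{p+1}\,\Gamma MC}{\epsilon}\Big)^{\frac{2p}{p+2}}\Big\},$$
*and let $\tilde f_R$ be obtained by applying Theorem 1 to $P_m$ and $\hat f_{P_m}$. With probability at least $1-\delta$, we have $L(\tilde f_R)-L(f^*)\le\epsilon$. Conversely, as $\epsilon/(MC)\to0$, any linear combination of landmark features attaining this risk needs $\gtrsim(MC/\epsilon)^{2p/(p+2)}$ landmarks in the worst case, whatever the sample size.*

**(b) Thinning before seeing data.** *Fix $A>0$. Take $Q$ from Theorem 1 with $f=0$ and $K\Delta(R)\le\min\{\epsilon/(8MA),\,C^2/A^2\}$. With probability at least $1-\delta$, if $\hat f_n=\frac1n\sum_i\alpha_ik_P(x_i,\cdot)$ with $\|\alpha\|_1/n\le A$, then $L(\hat f_Q)-L(f^*)\le\epsilon$.*

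The coefficient bound in (b) is the hypothesis of Corollary 1 in [1], and Claim 1 there treats $A$ and $M$ as constants. Under that convention, and for fixed $C$, part (b) replaces $p/\epsilon^2$ by (2), with landmarks still independent of the data.

In general $A$ may grow as $\epsilon\to0$. Part (a) needs no such bound, but it trains on the pool of $m$ landmarks and uses $R$ only for prediction. Some dependence on the data is unavoidable at this rate. In Theorem 2(3), any data-independent rule omits some fixed $v$ with probability at least $1/2$, and then loses a power of $R$ on the target $f_v$.

The sample size $C^2/\epsilon^2$, in place of $C^4/\epsilon^2$, is the standard Rademacher rate, and we claim no novelty for it. The truncation used to analyze the pool follows Lanthaler and Nelsen [17].

## 5 Conclusion and Future Work

The effective dimension of the inputs determines the optimal worst-case number of D2KE landmarks, both for kernel approximation and for prediction. Two questions remain open. One is the best rate at which data-independent landmarks can approximate the whole RKHS ball, which Theorem 2(3) shows to be strictly slower. The other is whether optimal landmarks can be found in time polynomial in both $R$ and $p$.

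## A Proofs of Theorem 1 and Proposition 1

**Lemma 1** ([13, Theorem 4]). *Let $v_j\in\mathbb R^N$ and $t_j\ge0$ be countably many vectors and thresholds with $\sum_je^{-t_j^2/16}\le N/16$. Then some $\chi\in[-1,1]^N$ has at least $N/2$ entries in $\{\pm1\}$ and satisfies $|\langle\chi,v_j\rangle|\le t_j\|v_j\|_2$ for all $j$.*

The cited theorem treats finitely many vectors and gives entries arbitrarily close to $\pm1$. The form above follows by compactness of the cube.

### A.1 Proof of Theorem 1

**Step 3 is feasible.** Fewer than $m/2$ weights exceed $2/m$, so $|I|\ge m/2$. Consider the tests $aa'$ with $i+j=l$, and put $z=l-\lambda_2$. Since $\lambda_2\le\Lambda_m$ and $\Lambda_m\ge1$, we have $l\le\Lambda_m(1+z_+)$. By (1), these tests contribute to $\sum_he^{-t_h^2/16}$ at most
$$l\,c_0^22^{pl}e^{-(2p+1)z_+}\le\frac m\kappa(1+z_+)2^{pz}e^{-(2p+1)z_+}\le\frac m\kappa2^{-p|z|}.$$
The sum over $l$ is at most $2m/(\kappa(1-2^{-p}))=m/128$.

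The tests $ga$ at level $i$ contribute at most $(m/\kappa)2^{-p|i-\lambda_1|}$, which again sums to at most $m/128$. The two remaining tests contribute $2\le m/64$. The total is at most $m/32\le|I|/16$, so Lemma 1 applies. After replacing $\chi$ by $-\chi$ if necessary, at least $m/8$ entries equal $-1$.

**Error of one round.** Let $Q'$ be the updated measure. It is nonnegative and has at most $7m/8$ atoms. Every test satisfies
$$\Big|\int h\,d(Q'-Q)\Big|=|\langle\chi,v_h\rangle|\le t_h\sqrt{2/m}\,\|h\|_{L_2(Q)}.\tag{3}$$
In particular, $Q'$ is a probability measure and $\int g^2dQ'=\int g^2dQ$.

For $x,x'\in\mathcal E_J$, following parents gives $\phi_\omega(x)=\sum_{i\le J}a_i(\omega)$ and $\phi_\omega(x')=\sum_{j\le J}a'_j(\omega)$, with $a_i,a_i'\in\mathcal D_i$. By (1) and (3),
$$|(k_{Q'}-k_Q)(x,x')|\le\Gamma^2\sqrt{\tfrac2m}\sum_{l\ge2} l\,2^{-l}\,T(l-\lambda_2)\le K\Gamma^2\sqrt{\tfrac{p+1}m}\,\Lambda_m2^{-\lambda_2}\sum_z(1+z)\sqrt z\,2^{-z}.$$
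The last sum runs over positive numbers spaced one apart, so it is bounded by an absolute constant. The error is therefore at most $K\Delta(m)$. Likewise,
$$|(f_{Q',g}-f_{Q,g})(x)|\le\Gamma\sqrt{\tfrac2m}\,\|g\|_{L_2(Q)}\sum_{i\ge1}2^{-i}T(i-\lambda_1)\le K\tau(m)\|g\|_{L_2(Q)}.$$
Neither bound depends on $J$, so both extend to all inputs by continuity.

**Summing the rounds.** For $m\ge128$, we have $d\ln\Lambda_m/d\ln m=1/(p\ln2+\ln m)\le1/4$. Hence $m^{1/4}\Delta(m)$ and $m^{1/4}\tau(m)$ are decreasing. Counting backwards from $j=0$, the $j$-th round starts with more than $(8/7)^jR$ atoms. The errors thus sum geometrically to at most $K\Delta(R)$ and $K\tau(R)\|g\|_{L_2(P)}$. This proves the theorem for finitely supported $P$.

**General $P$.** Take $g$ of minimum norm, and assume $g\ne0$, since otherwise only the kernel matters. Almost surely, $\|g\|_{L_2(P_m)}\to\|g\|_{L_2(P)}$, and $k_{P_m}\to k_P$ and $f_{P_m,g}\to f$ on the countable dense set given by the covers. These functions have bounded Lipschitz constants and $\mathcal X$ is totally bounded, so the convergence is uniform. Rescale $g$ by a factor tending to one so that its $L_2(P_m)$ norm equals $\|f\|_P$. Then apply the finite case with $m$ large. ∎

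### A.2 Proof of Proposition 1

We change the tests in each round. Let $2^{p\lambda}=m/\kappa'$, where $\kappa'$ is a large constant depending on $p$ and $c_0$. We may assume $R>\kappa'$, because the kernel error never exceeds one. Let $\pi$ send each atom to a nearest point of a $2^{-\lambda}$-cover of $\Omega$ of size at most $c_0m/\kappa'$.

Use the indicators of the fibers of $\pi$ with threshold zero. The update then preserves the total mass and every integral of the form $\int h\circ\pi\,dQ$.

For $a\in\mathcal D_i$ and $a'\in\mathcal D_j$ with $i\le j$, use the test $aa'-(aa')\circ\pi$ with threshold $T(z)$, where $z=j+3i/2-\lambda$. These tests contribute at most
$$c_0^22^{p(i+j)}e^{-(2p+1)z_+}\le c_0^2\,(m/\kappa')\,2^{-pi/2-p|z|}$$
to the sum in Lemma 1. This is summable over $i$ and $j$, so the lemma applies when $\kappa'$ is large.

Each increment is $\Gamma$-Lipschitz in $\omega$. Together with (1), this gives
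$$|aa'-(aa')\circ\pi|\le2\Gamma^22^{-i}\min(2^{-j},2^{-\lambda})\le2\Gamma^22^{-\lambda-i/4-z/2}.$$
By (3), one round changes the kernel by $\lesssim m^{-1/2}2^{-\lambda}\sum_{i,j}2^{-i/4-z/2}\sqrt{z_+}\lesssim m^{-1/2-1/p}$. Sum the rounds and pass to general $P$ as in A.1. ∎

## B Proof of Theorem 2

### B.1 The Metric Spaces

Let $\mathcal X=\{\pm1\}^{\mathbb N}$, with the uniform product measure $\rho$. For distinct points set $d(x,x')=2^{-(x\wedge x')/p}$, where $x\wedge x'$ is the length of their longest common prefix. Covering by cylinders gives $N(r;\mathcal X,d)\le2r^{-p}$.

For a finite word $u$, define the Haar function $h_u(x)=x_{|u|+1}\mathbf 1\{x\text{ begins with }u\}$. These functions are orthogonal, have mean zero, and satisfy $\int h_u^2\,d\rho=2^{-|u|}$. A sum $\sum c_uh_u$ with $|c_u|\lesssim2^{-|u|/p}$ has supremum and Lipschitz constant $\lesssim1$. Indeed, supports within a level are disjoint, and the levels below $x\wedge x'$ agree at $x$ and $x'$.

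Choose $m=2^\nu$ with $2R\le m<4R$. Let $\Omega=\{\pm1\}^\nu$, with $d(\omega,\omega')=2^{-(\omega\wedge\omega')/q}$ for distinct words. Then $N(r;\Omega,d)\le2r^{-q}$. We also allow $q=\infty$, meaning the discrete metric.

Suppose $\psi_\omega(x)$ is bounded by $B$ and is $B$-Lipschitz in each argument. Put
$$b=\frac{\min(1,\gamma)}{4B},\qquad d(x,\omega)=1-\gamma^{-1}\ln\big(1+b\psi_\omega(x)\big).$$
This distance lies in $[1/2,3/2]$ and is $1/2$-Lipschitz in each argument. Both $\mathcal X$ and $\Omega$ have diameter at most one, so all triangle inequalities hold on their disjoint union. The resulting features are
$$\phi_\omega=e^{-\gamma}(1+b\psi_\omega).\tag{4}$$
In each construction below $B\lesssim1$, so $b\gtrsim1$.

### B.2 A Random Sum Is Far from the Span of Half Its Terms

We use two facts about a uniform sign vector $\eta\in\{\pm1\}^N$.

- Khinchin's inequality [18] gives $\sqrt{N/2}\le\mathbb E|\sum_i\eta_i|\le\sqrt N$.
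- If $F:\mathbb R^N\to\mathbb R$ is convex and $\sigma$-Lipschitz in the Euclidean norm, then $\Pr(|F(\eta)-\mathbb EF(\eta)|\ge t)\le2e^{-t^2/(K\sigma^2)}$ [19].

**Lemma 2.** *There is an absolute constant $K_1$, which we take to be a power of two, with the following property. For $\omega\in\Omega$, let $Z_\omega$ be a linear function of a uniform sign vector $\eta(\omega)$, with values in a space with seminorm $\|\cdot\|_*$. Let these sign vectors be independent, and put $G_U=\sum_{\omega\in U}Z_\omega$. Suppose that, for some $\beta>0$:*

- *$\beta/4\le\mathbb E\|G_U\|_*\le2\beta$ whenever $|U|\ge m/2$;*
- *$\|G_\Omega(\eta)\|_*\le2\beta\|\eta\|_2/\sqrt{K_1m}$ for every real array $\eta$.*

*Then, for some choice of signs, $\|G_\Omega-\sum_{\omega\in S}a_\omega Z_\omega\|_*>\beta/16$ for all $|S|\le m/2$ and all real $a_\omega$.*

*Proof.* Fix $S$ and condition on the signs indexed by $S$. The span of $\{Z_\omega:\omega\in S\}$ is now fixed and has dimension at most $m/2$. By the volume bound in the quotient by the null space of the seminorm, its ball of radius $5\beta$ has a $\beta/16$-net of size at most $161^{m/2}$.

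For a net point $F$, the function $\|G_\Omega-F\|_*$ of the remaining signs is convex and $2\beta/\sqrt{K_1m}$-Lipschitz. Since $G_{\Omega\setminus S}$ is symmetric, its mean is at least $\mathbb E\|G_{\Omega\setminus S}\|_*\ge\beta/4$. It is therefore at most $\beta/8$ with probability at most $2e^{-K_1m/(256K)}$.

For large $K_1$, a union bound over the nets and the at most $2^m$ sets $S$ gives total probability below $1/2$. By Markov's inequality, $\|G_\Omega\|_*\le4\beta$ with probability at least $1/2$. Choose signs for which this bound holds and no net point is within $\beta/8$ of $G_\Omega$. An approximant within $\beta/16$ would lie in one of the balls, and would thus yield a net point within $\beta/8$. This is a contradiction. ∎

### B.3 Proof of Part 1

**Construction.** For an integer $J$, put $H=\lfloor(1-p/q)J/2\rfloor$. Choose the least $J$ with $H2^J\ge K_1m$. Then $H\asymp\log m$, $2^J\asymp m/\log m$, and $J/\nu\to1$. In particular, $H\le\nu$ for large $m$.

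Call a word *low* if its length is less than $H$, and *high* if its length lies in $(J-H,J]$. No word is both. For low $u$, let
$$\xi_u(\omega)=\prod_{t\le|u|:\ u_t=-1}\omega_t.$$
For words of a fixed length, these are orthogonal sign vectors in $\mathbb R^\Omega$. For high $v$, let the $\eta_v(\omega)$ be independent uniform signs. Set
$$\psi_\omega^{\rm lo}=\sum_{u\text{ low}}2^{-|u|/p}\xi_u(\omega)h_u,\qquad\psi_\omega^{\rm hi}=\sum_{v\text{ high}}2^{-|v|/p}\eta_v(\omega)h_v,\qquad\psi_\omega=\psi^{\rm lo}_\omega+\psi^{\rm hi}_\omega.$$

Boundedness and Lipschitz continuity in $x$ follow from B.1. For $\omega\ne\omega'$, the low parts agree at all levels up to $\omega\wedge\omega'$. They therefore differ by $\lesssim2^{-(\omega\wedge\omega')/p}\le d(\omega,\omega')$. For large $m$, the high parts have size
$$\lesssim2^{-(J-H)/p}\le2^{-J(1/p+1/q)/2}\le2^{-\nu/q}\le d(\omega,\omega').$$
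So (4) applies for every choice of signs.

**A seminorm.** Let $\theta=(1-2^{-1/p})/5$ and $c_s=\theta(1+\theta)^{s-1}$. Summing a geometric series gives
$$\sum_{s\ge1}c_s2^{-s/p}\le1/4.\tag{5}$$
Given signs $\sigma_{uv}$, define functions on $\mathcal X^2$ by
$$W_i=\sum_{|u|=i,\ |v|=J-i}\sigma_{uv}\,h_u\otimes h_v\quad(0\le i<H),\qquad\Psi_\sigma=\prod_{i<H}(1+\theta W_i).$$
Each $W_i$ takes values $\pm1$, so $\Psi_\sigma\ge0$. Grouping terms by their smallest and largest index,
$$\Psi_\sigma-1=\theta\sum_iW_i+\theta^2\sum_{i<j}W_iW_j\prod_{i<t<j}(1+\theta W_t).$$

In the $(i,j)$ term, the variable $x_{j+1}$ occurs only in $W_j$, and $x'_{J-i+1}$ occurs only in $W_i$. That term is therefore $x_{j+1}x'_{J-i+1}$ times a function of $x_1,\dots,x_j,x'_1,\dots,x'_{J-i}$. Equivalently, it is a combination of the $h_u\otimes h_v$ with $|u|=j$ and $|v|=J-i$, with coefficients bounded by $\theta c_{j-i}$. Distinct pairs $(i,j)$ give distinct pairs of levels.

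With integrals taken against $\rho\otimes\rho$, it follows that $\int\Psi_\sigma=1$. Hence
$$\|F\|_*:=\max_\sigma\Big|\int F\,(\Psi_\sigma-1)\Big|\le2\|F\|_\infty .$$
Let $\Sigma_s(F)$ be the sum of $|\int F\,h_u\otimes h_v|$ over low $u$ and high $v$ with $|u|+|v|=J+s$. Choosing $\sigma$ to match the signs of the integrals with $s=0$ maximizes the first-order term. Thus
$$\big|\,\|F\|_*-\theta\Sigma_0(F)\big|\le\theta\sum_{s\ge1}c_s\Sigma_s(F).\tag{6}$$

**The hypotheses of Lemma 2.** Take $Z_\omega=\psi_\omega^{\rm lo}\otimes\psi_\omega^{\rm hi}$ and $\beta_0=H2^{-J/p}\sqrt m$. The sum $\Sigma_s$ has at most $H2^{J+s}$ terms, with equality when $s=0$. For each term,
$$\int G_U\,h_u\otimes h_v=2^{-(J+s)(1+1/p)}\sum_{\omega\in U}\xi_u(\omega)\eta_v(\omega).$$
For $|U|\ge m/2$, Khinchin's inequality gives
$$\mathbb E\Sigma_0(G_U)\ge\beta_0/2,\qquad\mathbb E\Sigma_s(G_U)\le2^{-s/p}\beta_0\quad(s\ge0).$$
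With $\beta=\theta\beta_0$, (5) and (6) now yield $\beta/4\le\mathbb E\|G_U\|_*\le5\beta/4$.

Next let $\eta$ be a real array. Within $\Sigma_s$, each $v$ is paired with words $u$ of a single length. For these words, Bessel's inequality gives $\sum_u\langle\xi_u,\eta_v\rangle^2\le m\|\eta_v\|_2^2$. By Cauchy–Schwarz,
$$\Sigma_s(G_\Omega(\eta))\le2^{-(J+s)(1+1/p)}\sqrt{H2^{J+s}m}\,\|\eta\|_2\le\frac{2^{-s/p}\beta_0\|\eta\|_2}{\sqrt{H2^J}}.$$
Together with (5), (6) and $H2^J\ge K_1m$, this proves the second hypothesis.

**Conclusion.** Fix signs given by Lemma 2. By (4), the function $\phi_\omega\otimes\phi_\omega-e^{-2\gamma}b^2Z_\omega$ is orthogonal to every $h_u\otimes h_v$ with $u$ low and $v$ high. Its seminorm is therefore zero, and
$$2\|k_P-k_w\|_\infty\ge\frac{e^{-2\gamma}b^2}m\Big\|G_\Omega-\sum_\omega mw_\omega Z_\omega\Big\|_*\gtrsim\frac\beta m\asymp R^{-1/2-1/p}(\log R)^{1+1/p}.\qquad∎$$

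### B.4 Proof of Part 2

Take $q=p$ and $2^J=K_1m$, and set
$$Z_\omega=\psi_\omega=m^{-1/p}\sum_{|v|=J}\eta_v(\omega)h_v.$$
Distinct landmarks are at distance at least $m^{-1/p}$, and $m^{-1/p}\lesssim2^{-J/p}$, so (4) applies.

The seminorm $\|F\|_*=\sum_{|v|=J}|\int Fh_v\,d\rho|$ vanishes on constants and is at most $\|F\|_{L_1(\rho)}$. Put $\beta=m^{1/2-1/p}$. Khinchin's inequality gives $\beta/2\le\mathbb E\|G_U\|_*\le\beta$ for $|U|\ge m/2$. Cauchy–Schwarz gives $\|G_\Omega(\eta)\|_*\le\beta2^{-J/2}\|\eta\|_2$. By Lemma 2, for some signs and all admissible $w$,
$$\Big\|f_{P,1}-\sum_\omega w_\omega\phi_\omega\Big\|_{L_1(\rho)}\ge\frac{e^{-\gamma}b\beta}{16m}\gtrsim R^{-1/2-1/p}.$$
Finally, $\int(k_P-k_w)(\cdot,x')\,d\rho(x')=e^{-\gamma}(f_{P,1}-\sum_\omega w_\omega\phi_\omega)$, which gives the kernel bound. ∎

### B.5 Proof of Part 3

Take $q=\infty$. Let $D=2^i$ be within a factor two of $m(\ln m/m)^{p/(p+2)}$, so that $i<\nu$ for large $m$. By Hoeffding's inequality and a union bound, there are signs $\xi_u(\omega)$, for $|u|=i$, such that
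$$c_{v\omega}:=\frac1D\sum_{|u|=i}\xi_u(v)\xi_u(\omega)\quad\text{satisfies}\quad|c_{v\omega}|\le3\sqrt{\ln m/D}\quad\text{for all distinct }v,\omega\in\Omega.$$
Regard landmarks as words of length $\nu$, and set
$$\psi_\omega=D^{-1/p}\Big(\sum_{|u|=i}\xi_u(\omega)h_u+\sum_{v\in\Omega\setminus\{\omega\}}c_{v\omega}h_v\Big),\qquad\zeta_v=\sum_{|u|=i}\xi_u(v)h_u-mh_v.$$
Since $D^{-1/p}\sqrt{\ln m/D}\asymp m^{-1/p}$, (4) applies. Moreover,
$$\int\zeta_v\,d\rho=0,\qquad\int|\zeta_v|\,d\rho\le2,\qquad\int\zeta_v\psi_\omega\,d\rho=D^{-1/p}\,\mathbf 1\{\omega=v\}.$$

Let $\rho_v$ have density proportional to $|\zeta_v|$, and let $f_v=m^{-1/2}\phi_v$. Taking $g=\sqrt m\,\mathbf 1_{\{v\}}$ shows that $\|f_v\|_P\le1$. For any $F$ in the span of the other features,
$$\|f_v-F\|_{L_1(\rho_v)}\ge\frac12\Big|\int\zeta_v(f_v-F)\,d\rho\Big|=\frac{e^{-\gamma}b}{2}\,m^{-1/2}D^{-1/p}\asymp R^{-1/2-1/p}\Big(\frac R{\log R}\Big)^{\frac1{p+2}}.\qquad∎$$

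## C Proof of Theorem 3

Put $t=\ln(8/\delta)$ and $E(f)=(L-\hat L)(f)-(L-\hat L)(0)$. Let $Q$ be any landmark distribution independent of the sample. Since $k_Q(x,x)\le1$, the Rademacher bound for Lipschitz losses [20] states that, for $u\ge1$, with probability at least $1-e^{-u}$,
$$\sup_{\|f\|_Q\le r}|E(f)|\le KMr\sqrt{u/n}.$$
Apply this with $r=C\sqrt j$ and $u=jt$ for all integers $j\ge1$. For a given $f$, use $j=\lfloor\|f\|_Q^2/C^2\rfloor+1$. By the condition on $n$, with probability at least $1-\delta/4$,
$$|E(f)|\le\tfrac\mu4\big(C^2+\|f\|_Q^2\big)\qquad\text{for all }f\in\mathcal H_Q.\tag{7}$$

### C.1 Proof of Part (a)

**A comparator in the pool.** Write $f_C=f_{P,g}$ with $\|g\|_{L_2(P)}\le C$. Set $B=C\sqrt{m/t}$, $\bar g=g\mathbf 1\{|g|\le B\}$, and $f_0=f_{P_m,\bar g}$. Truncation costs
$$\|f_C-f_{P,\bar g}\|_\infty\le C^2/B=C\sqrt{t/m}.$$
Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E\exp(\sum_s\bar g(\omega_s)^2/B^2)\le e^{2t}$. By Markov's inequality, $\|f_0\|_{P_m}^2\le3C^2$ with probability at least $1-e^{-t}$.

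The Hilbert space Bernstein inequality [21] concerns i.i.d. vectors with $\|Y\|\le B$ and $\mathbb E\|Y\|^2\le C^2$. It states that their empirical mean is within $K(C\sqrt{t/m}+Bt/m)$ of $\mathbb EY$ with probability at least $1-e^{-t}$. Apply it to $Y=\bar g(\omega)\phi_\omega$ in $L_2$ of the input law. By the condition on $m$,
$$L(f_0)-L(f_C)\le KMC\sqrt{t/m}\le\epsilon/8.$$

**Training.** Write $\hat f=\hat f_{P_m}$, and apply (7) with $Q=P_m$. The optimality of $\hat f$ gives
$$L(\hat f)-L(f_0)\le\tfrac\mu2\big(\|f_0\|_{P_m}^2-\|\hat f\|_{P_m}^2\big)+E(\hat f)-E(f_0)\le\tfrac{11}{48}\epsilon-\tfrac\mu4\|\hat f\|_{P_m}^2.$$

**Thinning.** The condition on $R$ makes the factor $K\tau(R)$ in Theorem 1 at most $\epsilon/(10MC)$. Hence
$$L(\tilde f_R)-L(\hat f)\le\frac{\epsilon}{10C}\|\hat f\|_{P_m}\le\tfrac\mu4\|\hat f\|^2_{P_m}+\tfrac{12}{100}\epsilon.$$
Adding the last three displays gives $L(\tilde f_R)-L(f_C)\le\epsilon/2$. The failure probability is at most $\delta/4+2e^{-t}\le\delta$. The approximation hypothesis completes the upper bound.

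**Necessity.** In Theorem 2(2), take $x\sim\rho$, $y=f^*(x)=Cf_{P,1}(x)$, and $\ell(a,y)=M|a-y|$. Then $L(f_C)=L(f^*)=0$, while every combination of $R$ features has risk $\gtrsim MC\,R^{-1/2-1/p}$. This exceeds $\epsilon$ when $R$ is a sufficiently small multiple of $(MC/\epsilon)^{2p/(p+2)}$. ∎

### C.2 Proof of Part (b)

Work on the event that (7) holds for both $Q$ and $P$. Put $\Delta_0=\|k_Q-k_P\|_\infty$ and $f_1=\frac1n\sum_i\alpha_ik_Q(x_i,\cdot)$. The coefficient bound gives
$$\|f_1-\hat f_n\|_\infty\le A\Delta_0\le\frac\epsilon{8M},\qquad\|f_1\|_Q^2\le\|\hat f_n\|_P^2+A^2\Delta_0\le2C^2.$$
Comparing $\hat f_Q$ with $f_1$, and using $\hat L(\hat f_n)\le\hat L(f_C)$, we obtain
$$\hat L(\hat f_Q)-\hat L(f_C)\le\epsilon/8+\mu C^2-\tfrac\mu2\|\hat f_Q\|_Q^2.$$
By (7), $E(\hat f_Q)-E(f_C)\le\frac34\mu C^2+\frac\mu4\|\hat f_Q\|_Q^2$. Therefore
$$L(\hat f_Q)-L(f_C)\le\epsilon/8+\tfrac74\mu C^2<\epsilon/2,$$
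and the approximation hypothesis finishes the proof. ∎
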